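\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cs}{\operatorname{c}}
\newcommand{\fl}{\operatorname{fl}_p}
\newcommand{\rank}{\operatorname{rank}}

\title[Lattice Hardness of Sum-of-Ranks Minimization]{Lattice Hardness of Affine Sum-of-Ranks Minimization for Gaussian Low Rank and Product Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
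Affine sum-of-ranks minimization (ASRM) asks for a tensor of least total matricization rank that matches given linear measurements. In high dimension $d$, the measurements are themselves random tensors of low rank, and alternating methods appear to succeed with few of them. We prove that no polynomial time method succeeds for all low rank reference solutions, unless the learning with errors problem is easy. For rank one Gaussian operators, this already holds for tensors whose matricizations all have rank two and equal singular values. For Gaussian operators of any rank up to $d^{1-\varepsilon}$, and for every nondegenerate product distribution, it holds at hierarchical rank three. The data carry no error other than floating point rounding, and their number $\ell$ may be any polynomial in $d$. For Gaussian operators, the resulting inapproximability is optimal. Although a solution with sum of ranks $O(d)$ exists, no efficient algorithm improves by more than a constant factor on plain interpolation, which gives $O(d+\ell^{1/2})$ for tensor trains and $O(d+\ell^{1/3})$ for balanced binary trees.
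\end{abstract}
\maketitle

\section{Introduction}

Affine sum-of-ranks minimization (ASRM) selects, among all tensors consistent with given measurements, one of least total rank. Fix a mode size $n\ge2$ and let $[d]=\{1,\dots,d\}$. For $X\in(\R^n)^{\otimes d}$ and $\emptyset\ne J\subsetneq[d]$, let $X^{[J]}$ be the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by the others. Given a family $\K$ of such sets, an operator $\Lc(X)=(\langle L_\zeta,X\rangle)_{\zeta\in[\ell]}$ and data $y\in\R^\ell$, the problem reads
\begin{equation}\label{asrm}
 \min_X\ \sum_{J\in\K}\rank(X^{[J]})\quad\text{subject to }\Lc(X)=y .
\end{equation}

A generic point of a low rank variety is determined by generic measurements once their number exceeds the dimension of the variety \cite{BGMV}. For bounded hierarchical ranks, this dimension is $O(d)$. Kr\"amer \cite{Kr} approached \eqref{asrm} by iteratively reweighted least squares and observed recoveries at this threshold for $d=4$. For large $d$, he used Gaussian operators of low rank and an alternating method, AIRLS-$0\K$, whose sweeps take polynomial time. In his experiments for $d=8$, operators of rank two seemed to pose easier problems than those of rank one.

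This raises the question whether a random low rank operator makes \eqref{asrm} solvable in polynomial time for every low rank reference solution, as a Gaussian operator does for matrices. For floating point data, we answer it in the negative under the standard assumption of lattice cryptography.

\subsection{Approaches to tensor recovery and lower bounds}

If the measurements may be chosen, low rank tensor networks can be reconstructed by cross approximation \cite{OT,BGK} or by the learning algorithm for multiplicity automata \cite{BBBKV}. For operators given in advance, less is known. Convergence results for iterative hard thresholding rest on an additional hypothesis on the truncation \cite{RSS}, and the guarantee for tensor train completion in \cite{CLX} needs about $n^{d/2}$ entries. Bounds polynomial in $d$ are available for rank one \cite{GL} and for tensors of bounded interaction order \cite{Sh}. Gaussian tensor trains whose rank is at least of order $d$ are good sketches \cite{BKO,CDF}.

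On the negative side, NP-hardness results such as \cite{HL} concern worst case input and say nothing about a random operator. The evidence for a barrier at $n^{d/2}$ in \cite{BM,LZ} concerns noisy completion and noisy dense Gaussian measurements. Cryptographic hardness of finding small consistent hypotheses goes back to \cite{KV}.

Two lines of work are closest to ours. Song, Zadik and Bruna \cite{SZB} proved that a cosine of a linear form is hard to learn from slightly noisy Gaussian examples, building on \cite{BRST}; see also \cite{GVV}. Daniely and Vardi \cite{DV} proved hardness for automata on uniform inputs. They also transferred Boolean hardness to ReLU networks on Gaussian inputs, by rounding the inputs and erasing the output near the rounding boundaries; see also \cite{CGKM}. We borrow this plan. A tensor, however, is linear in each mode and can neither threshold nor erase. Our main construction achieves both effects with hierarchical rank three. We know of no earlier superpolynomial hardness result for bounded rank tensors under Gaussian low rank operators.

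\subsection{Contributions and organization of this paper}
\begin{itemize}
\item Sections~\ref{sec:formats} and~\ref{sec:lwe} fix the setting. Section~\ref{sec:main} states the main results, Theorems~\ref{thm:two} and~\ref{thm:three}.
\item Section~\ref{sec:round} shows that rounding hides small errors and that random data admit no small fit. It also gives the matching upper bound by interpolation.
\item Section~\ref{sec:two} treats rank one Gaussian operators. There, $O(d)$ measurements identify the hidden part of the reference solution, whereas no polynomial number allows efficient recovery.
\item Section~\ref{sec:loc} shows that a low rank measurement, restricted to suitable elementary tensors, concentrates on a small subcube of them. One proof is postponed to Appendix~\ref{app}.
\item Section~\ref{sec:three} constructs the reference solutions of rank three and the reduction for general operators.
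\end{itemize}

\subsection{Formats and operators}\label{sec:formats}

Let $d$ be a power of two. The tensor train family is $\K_{\rm TT}=\{[1],\dots,[d-1]\}$. The balanced binary family $\K_{\rm bbHT}$ consists of the dyadic intervals of $[d]$ other than $[d]$ and its right half. Each defines a tree with fewer than $2d$ vertices. A nonzero tensor is the contraction of a network on this tree whose bond dimensions are its ranks \cite{Gr}.

The \emph{size} of a network is the total number of entries of its nodes. If the bond dimensions sum to $\Sigma$, the size is at most $n(\Sigma+1)^2$ for $\K_{\rm TT}$ and at most $n\Sigma+\Sigma^3$ for $\K_{\rm bbHT}$. With $\nu=2$ and $\nu=3$, respectively, we thus have
\begin{equation}\label{size}
 \Sigma\le\text{size}\le 4n\Sigma^\nu .
\end{equation}

\begin{definition}\label{def:gauss}
In a \emph{Gaussian operator of rank $R$}, each $L_\zeta$ is given by a network on the tree of $\K$ with all bond dimensions equal to $R$ and independent standard normal entries. The $d$ nodes that carry a mode are drawn anew for each $\zeta$. The remaining nodes are either shared by all $\zeta$, as in \cite{Kr}, or drawn anew as well.
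\end{definition}

\begin{definition}\label{def:prod}
In a \emph{nondegenerate product operator}, $L_\zeta=g_{\zeta1}\otimes\dots\otimes g_{\zeta d}$ for independent copies of a fixed random vector $g\in\R^n$, and we set $R=1$. We require $u,v\in\R^n$ such that $\langle g,u\rangle\langle g,v\rangle\neq0$ almost surely and $|\langle g,u\rangle/\langle g,v\rangle|$ is not almost surely constant. We further require that $g$ and these two inner products can be sampled efficiently to any relative accuracy.
\end{definition}

Examples are Gaussian and Rademacher vectors, uniformly drawn unit vectors $e_j$ (tensor completion), and polynomial bases evaluated at a uniform or Gaussian point. Implied constants may depend on $n$ and on the law of $g$, and $d$ is assumed to be sufficiently large.

\subsection{Floating point data and learning with errors (LWE)}\label{sec:lwe}

Let $\fl$ denote rounding to the nearest binary number with $p$ significant digits and unrestricted exponent. An algorithm receives the nodes of $\Lc$, to as many digits as it reads, and $y=\fl(\Lc(X))$. We say that $\widehat X$ is an \emph{$\eta$-fit} if
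\[
 |\langle L_\zeta,\widehat X\rangle-y_\zeta|\le\eta|y_\zeta|,\qquad \zeta\in[\ell].
\]
The reference solution $X$ is a $2^{-p}$-fit. Throughout, $\lambda$ is an integer with
\begin{equation}\label{lambda}
 \log_2d\le p\le\lambda,\qquad \ell\le2^\lambda .
\end{equation}

\begin{definition}
Let $q=2^{9\lambda}$ and $\alpha=2^{-8\lambda}$. The problem $\mathrm{LWE}(N,\lambda)$ is to distinguish independent uniform samples of $\Z_q^N\times\R/\Z$ from samples
\[
 (\mathbf a,\ \langle\mathbf a,s\rangle/q+e\bmod1).
\]
Here $s\in\Z_q^N$ is uniform and drawn once, while the uniform vector $\mathbf a$ and the error $e\sim\mathcal N(0,\alpha^2)$ are drawn anew for each sample.
\end{definition}

The \emph{advantage} of a test is the difference of its acceptance probabilities. For $2^\lambda\ge2\sqrt N$, a polynomial time test with inverse polynomial advantage yields a polynomial time quantum algorithm that approximates the length of a shortest vector in every $N$-dimensional lattice within $\widetilde O(N/\alpha)$ \cite{Re,PRS}. We use two standard hypotheses, each for all large $N$.
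\begin{itemize}
\item[(H1)] For $\log_2N\le\lambda=O(\log N)$, no polynomial time test has inverse polynomial advantage.
\item[(H2)] There is $\gamma\in(0,1)$ such that for $\log_2N\le\lambda\le N^\gamma$, no test running in time $2^{N^\gamma}$ has advantage $2^{-N^\gamma}$.
\end{itemize}
As is customary for continuous errors, we describe reductions in exact arithmetic. They use sampling, contractions, elementary functions, and sign tests whose outcome is immaterial near zero. Their final rounding tolerates small errors (Lemma~\ref{lem:round}), so polynomially many digits suffice.

\subsection{Hardness of sum-of-ranks minimization}\label{sec:main}

\begin{definition}\label{def:pair}
A \emph{hard pair of rank $r$} for a random operator consists of distributions $\mathsf P_1,\mathsf P_0$ of $(\Lc,y)$, in both of which $\Lc$ has the prescribed law, with the following properties.
\begin{itemize}
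\item[(i)] Under $\mathsf P_1$, $y=\fl(\Lc(X))$ for a tensor $X$ that is independent of $\Lc$ and satisfies $\rank(X^{[J]})\le r$ for $J\in\K$.
\item[(ii)] Under $\mathsf P_0$, with probability $1-O(1/\lambda)$, no network of size at most $\ell/10$ is a $2/d$-fit.
\item[(iii)] A test with advantage $\omega$ between $\mathsf P_1$ and $\mathsf P_0$ yields, in additional time $\mathrm{poly}(\ell,d)$, a test for $\mathrm{LWE}(N,\lambda)$ with advantage at least $(\omega-O(2^{-\lambda}))/(2d+1)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:two}
Let $d\ge11N\lambda$. The product operator with standard Gaussian factors has a hard pair of rank two. Every matricization of the reference solution, whether in $\K$ or not, has exactly two nonzero singular values, and these are equal.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $d\ge R(N\lambda)^{70}$. Every operator of Definition~\ref{def:gauss} or~\ref{def:prod} has a hard pair of rank $3$ for $\K_{\rm bbHT}$, and of rank $14$ for $\K_{\rm TT}$.
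\end{theorem}

Let $r$ be the rank in the respective theorem. We call an algorithm \emph{compressing} if, for every $X$ with ranks at most $r$, it returns with probability at least $1/100$ a network that is a $1/d$-fit and satisfies
\begin{equation}\label{goal}
 \Sigma\le\big(\ell/(40n)\big)^{1/\nu}.
\end{equation}
For $\ell\gg d^\nu$, this is far weaker than minimization, as $X$ itself has $\Sigma\le14d$. For Gaussian operators, one linear system already attains \eqref{goal} up to a constant factor, whatever the data (Proposition~\ref{prop:interp}).

\begin{corollary}\label{cor:main}
Consider any of the above operators.
\begin{itemize}
\item[(a)] Assume {\rm(H1)}, and fix $\varepsilon>0$ and $c\ge1$. If $R\le d^{1-\varepsilon}$, $\ell\le d^c$ and $p\le c\log_2d$, then no compressing algorithm runs in polynomial time.
\item[(b)] Assume {\rm(H2)}, and put $\Lambda=(d/R)^{\gamma/300}$. If $\log_2d\le p\le\Lambda$ and $\ell\le2^\Lambda$, then no compressing algorithm runs in time $2^\Lambda$.
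\end{itemize}
\end{corollary}
\begin{proof}
Run the algorithm and check \eqref{goal} as well as the fit, accepting $1/d$-fits and rejecting outputs that are not $2/d$-fits. By \eqref{size}, this test has advantage at least $1/100-O(1/\lambda)$. It thus gives an LWE test with advantage $\Omega(1/d)$. For (a), choose $\lambda=\lceil c\log_2d\rceil$ and $N=\lfloor d^{\varepsilon/100}\rfloor$. For (b), choose $N=\lfloor(d/R)^{1/140}\rfloor$ and $\lambda=\lfloor N^{\gamma/2}\rfloor\ge\Lambda$. In that case, running time and inverse advantage are $2^{O(\lambda)}\le2^{N^\gamma}$.
\end{proof}

Part (b) excludes polynomial time for all $R\le d/(\log d)^{C}$ with a suitable constant $C$. By the same argument, one cannot even tell whether the optimal sum of ranks is $O(d)$ or exceeds the bound in \eqref{goal}.

\section{Underlying structure of rounded data}\label{sec:round}

We write $\cs(x)=\cos(2\pi x)$. If $x$ is uniform modulo $1$, then an interval of given length is most likely to contain $\cs(x)$ when it lies at an end of $[-1,1]$. Hence
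\begin{equation}\label{arcsine}
 \Pb(|\cs(x)-z|\le\delta)\le\tfrac2\pi\arcsin\sqrt\delta\le\sqrt\delta,\qquad z\in\R,\ 0<\delta\le1.
\end{equation}

\subsection{Stability of rounding}

All our reference solutions contain a phase $\theta_0$ and a scale $2^U$, where $\theta_0$ and $U$ are independent and uniform on $[0,1]$. They allow rounding to absorb the LWE error, as in learning with rounding \cite{BPR}.

\begin{lemma}\label{lem:round}
Let $Y,Y'\in\R$, and let $\psi,\psi'$ have distance at most $2^{-7\lambda}$ modulo $1$. Let $\xi$ be a function of $\theta_0$ with $|\xi|\le2^{-7\lambda}|Y|$, and put
\[
 x=Y+Y'\cs(\theta_0+\psi)+\xi,\qquad x'=Y+Y'\cs(\theta_0+\psi').
\]
Then $\fl(2^Ux)=\fl(2^Ux')$ with probability $1-O(2^{-2\lambda})$.
\end{lemma}
\begin{proof}
We may assume $H=\max(|Y|,|Y'|)>0$. Except with probability $2^{-2\lambda}$, we have $|x'|\ge2^{-4\lambda-1}H$. This is clear if $|Y|\ge2|Y'|$, and follows from \eqref{arcsine} otherwise. Since $|x-x'|\le8\cdot2^{-7\lambda}H$, the two numbers then have the same sign, and the logarithms of their moduli differ by $O(2^{-3\lambda})$. Given $\theta_0$, the number $\log_2|2^Ux'|$ is uniform modulo $1$. The map $\fl$ has $2^{p-1}\le2^\lambda$ jumps between consecutive powers of two, so one of them separates the two arguments with probability $O(2^{-2\lambda})$.
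\end{proof}

\subsection{Incompressibility and interpolation}

We use Warren's bound \cite{Wa} in the form of \cite{GJ}: $s$ real polynomials of degree at most $h$ in $D\le s$ variables attain at most $(8ehs/D)^D$ sign vectors in $\{-,0,+\}^s$. It has been applied to tensor networks in \cite{KR}.

\begin{lemma}\label{lem:null}
Fix $\Lc$ and real numbers $Y_\zeta,Y'_\zeta$ such that $Y'_\zeta\ne0$ and $|Y_\zeta|\le3|Y'_\zeta|$ for at least $\ell/2$ indices. Let $y_\zeta=\fl(Y_\zeta+Y'_\zeta\cs(\tau_\zeta))$ with independent uniform $\tau_\zeta$. With probability at least $1-2^{-d}$, no network of size at most $\ell/10$ is a $2/d$-fit.
\end{lemma}
\begin{proof}
Every network has size at least $d$, so assume $D=\lfloor\ell/10\rfloor\ge d$. Keep $\lceil\ell/2\rceil$ of the distinguished indices. For these, $|y_\zeta|\le5|Y'_\zeta|$, and a $2/d$-fit $\widehat X$ satisfies
\begin{equation}\label{close}
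 |z_\zeta-\cs(\tau_\zeta)|\le14/d,\qquad z_\zeta:=(\langle L_\zeta,\widehat X\rangle-Y_\zeta)/Y'_\zeta .
\end{equation}
By \eqref{size}, there are at most $2^D$ choices of bond dimensions. For each of them, $z_\zeta$ is a polynomial of degree at most $2d$ in $D$ variables. The polynomials $z_\zeta-j/d$, for integers $|j|\le2d$, therefore attain at most $(Cd^2)^{\ell/10}$ sign vectors.

A sign vector places each $z_\zeta$ outside $[-2,2]$ or in a known interval of length $1/d$. By \eqref{arcsine}, it is compatible with \eqref{close} with probability at most $(15/d)^{\ell/4}$. The union bound gives $(C'd^{-1/20})^\ell\le2^{-d}$.
\end{proof}

\begin{proposition}\label{prop:interp}
Let $\Lc$ be a Gaussian operator of any rank and $\ell\le2^{d/4}$. Almost surely, for every $y$, one linear system with at most $8\ell$ unknowns yields a solution of $\Lc(\widehat X)=y$ with sum of ranks $O(d+\ell^{1/\nu})$.
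\end{proposition}
\begin{proof}
For $I\subset[d]$ with $2^{|I|}\ge\ell$, restrict $\Lc$ to $(\R^2)^{\otimes I}\otimes e_1^{\otimes([d]\setminus I)}$. Given the shared nodes, the measurements are independent, and their value at any fixed nonzero tensor is a nonzero polynomial in Gaussian variables. Each measurement thus almost surely lowers the dimension of the kernel, so the restriction is onto.

For $\K_{\rm TT}$, take $\lceil\log_2\ell\rceil$ consecutive modes. The ranks are then bounded by $2^{\min(j,|I|-j)}$ inside $I$ and by $1$ elsewhere.

For $\K_{\rm bbHT}$, let $h=\lceil\frac13\log_2\ell\rceil$, and take a shortest dyadic interval of length at least $4h$. Place $h$ modes in each of three of its quarters, divided as evenly as possible between the halves of that quarter. Five ranks are then at most $2^h$, further $O(h)$ ranks are at most $2^{\lceil h/2\rceil}$, and the others are at most $1$.
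\end{proof}

\section{Rank one Gaussian operators}\label{sec:two}

\subsection{Reference solutions of rank two}

For $\sigma\in\{\pm1\}^d$, let
\begin{equation}\label{Xtwo}
 X=2^U\operatorname{Re}\Big(e^{2\pi\ii\theta_0}\bigotimes_{\mu\in[d]}(e_1+\ii\sigma_\mu e_2)\Big).
\end{equation}
The product $\varphi$ of the factors in any nonempty set of modes satisfies $\varphi^T\varphi=0$. Its real and imaginary parts are hence orthogonal and of equal length. This proves the claim on the singular values in Theorem~\ref{thm:two}.

Write the first two coordinates of $g_{\zeta\mu}$ as one complex number $\varrho_{\zeta\mu}e^{2\pi\ii\Theta_{\zeta\mu}}$. The matrix $\Theta\in(\R/\Z)^{\ell\times d}$ is uniform and independent of the moduli and of the other coordinates. With $\Pi_\zeta=\prod_\mu\varrho_{\zeta\mu}$, we have
\begin{equation}\label{cosine}
 \langle L_\zeta,X\rangle=2^U\Pi_\zeta\cs\big(\theta_0+(\Theta\sigma)_\zeta\big).
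\end{equation}
This leads to LWE with a binary secret, which we treat by the argument of \cite{GKPV}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A pair $(\Xi,\psi)\in(\R/\Z)^{\ell\times d}\times(\R/\Z)^\ell$ is turned into data as follows. Choose $\Theta$ uniformly among the solutions of $2\Theta=\Xi$. Draw the moduli, the other coordinates, $\theta_0$ and $U$, and set
\[
 y_\zeta=\fl\big(2^U\Pi_\zeta\cs(\theta_0+\psi_\zeta-(\Theta\mathbf 1)_\zeta)\big).
\]
Let $x\in\{0,1\}^d$, $A\in\Z_q^{\ell\times N}$, $B\in\Z_q^{N\times d}$ and $s\in\Z_q^N$ be uniform. Let $E$ and $e$ have $\mathcal N(0,\alpha^2)$ entries, and let all of these be independent. Consider six distributions of $(\Xi,\psi)$:
\[
\begin{array}{lll@{\qquad\quad}lll}
1.&\Xi\text{ uniform},&\psi=\Xi x, & 4.&\Xi=AB/q+E,&\psi=As/q+e,\\
2.&\Xi=AB/q+E,&\psi=\Xi x, & 5.&\Xi=AB/q+E,&\psi\text{ uniform},\\
3.&\Xi=AB/q+E,&\psi=ABx/q+e, & 6.&\Xi\text{ uniform},&\psi\text{ uniform}.
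\end{array}
\]
Let $\mathsf P_1$ and $\mathsf P_0$ be the data obtained from the first and the last one. Property (i) follows from \eqref{cosine} with $\sigma=2x-\mathbf 1$. Property (ii) is Lemma~\ref{lem:null} with $Y_\zeta=0$.

Between 2 and 3, each $\psi_\zeta$ changes by a centered Gaussian variable of variance at most $(d+1)\alpha^2$, given $x$. This exceeds $2^{-7\lambda}$ in modulus with probability at most $2\exp(-2^{\lambda-2})$. By Lemma~\ref{lem:round}, the data agree with probability $1-O(2^{-\lambda})$.

Between 3 and 4, note that $\Pb_B(Bx=Bx')=q^{-N}$ for $x\ne x'$, as $x-x'$ has an entry $\pm1$. By the leftover hash lemma \cite{HILL}, $(B,Bx)$ and $(B,s)$ have total variation distance at most $(q^N2^{-d})^{1/2}\le2^{-\lambda}$.

The step from 4 to 5 is one instance of LWE, with $B$ and $E$ drawn by the reduction. The steps from 1 to 2 and from 5 to 6 each exchange the $d$ columns of $\Xi$, one at a time. Each exchange is one instance of LWE, as the other columns can be generated from $A$. The triangle inequality over these $2d+1$ instances gives (iii).
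\end{proof}

\subsection{Identification and recovery}

\begin{corollary}
Let $X$ be as in \eqref{Xtwo} with uniform $\sigma$. Let $Cd\le\ell\le\mathrm{poly}(d)$ for a sufficiently large constant $C$, and $p=O(\log d)$. With probability $1-2^{-d}$, the data determine $\pm\sigma$. Under {\rm(H1)}, however, no polynomial time algorithm returns, with inverse polynomial probability, a network $\widehat X\ne0$ with $|\langle\widehat X,X\rangle|\ge\|\widehat X\|_F\|X\|_F/\mathrm{poly}(d)$.
\end{corollary}
\begin{proof}
For $\sigma'\in\{\pm1\}^d$, let
\[
 G(\sigma')=\Big|\frac1\ell\sum_\zeta y_\zeta\Pi_\zeta^{-1}e^{-2\pi\ii(\Theta\sigma')_\zeta}\Big| .
\]
Given $X$, the summands are independent and bounded by $3$. Up to the rounding error $2/d$, their mean has modulus $2^{U-1}\ge1/2$ if $\sigma'=\pm\sigma$, and vanishes otherwise. By Hoeffding's inequality and a union bound, with probability $1-2^{-d}$, we have $G(\sigma')>1/4$ exactly for $\sigma'=\pm\sigma$. Under $\mathsf P_0$, with the same probability, this holds for no $\sigma'$.

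Expand $\widehat X$ in an orthonormal product basis that contains the vectors $(e_1\pm\ii e_2)/\sqrt2$ in each mode. A basis tensor can be drawn with probability proportional to its squared coefficient, mode by mode, since all marginals are tree contractions. As $X$ lies in the span of the two basis tensors indexed by $\pm\sigma$, one of these is drawn with inverse polynomial probability. Evaluating $G$ then distinguishes $\mathsf P_1$ from $\mathsf P_0$ with inverse polynomial advantage. Theorem~\ref{thm:two}, with $N=\lfloor\sqrt d\rfloor$ and $\lambda$ a large multiple of $\log_2d$, now contradicts (H1).
\end{proof}

\section{Localization of low rank measurements}\label{sec:loc}

Identity \eqref{cosine} rests on the rotational symmetry of Gaussian factors and on $R=1$. For general operators, we instead use that long products fluctuate over many orders of magnitude. From now on, $d\ge R(N\lambda)^{70}$.

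\subsection{Blocks and groups}

Let $t=2\lambda$ and $T=9\lambda^2$. Let $m$ and $\kappa$ be the least powers of two with $m\ge9N\lambda$ and $\kappa\ge(\lambda mT)^2$. Put $M=m\kappa$ and $k=d/M$. Then $M=O(N^3\lambda^9)$, and therefore
\begin{equation}\label{klarge}
 k/(R\lambda^2M^6)=\Omega(\lambda^5).
\end{equation}

Divide the modes into $M$ consecutive \emph{blocks} of $k$ modes, and the blocks into $m$ consecutive \emph{groups} of $\kappa$ blocks. For Gaussian operators, let $\phi_+=e_1^{\otimes k}$ and $\phi_-=e_2^{\otimes k}$. For product operators, let $\phi_+=(u\otimes v)^{\otimes k/2}$ and $\phi_-=(v\otimes u)^{\otimes k/2}$. For $b\in\{\pm1\}^M$ and a measurement $L$, we write
\[
 \Phi_b=\phi_{b_1}\otimes\dots\otimes\phi_{b_M},\qquad L(b)=\langle L,\Phi_b\rangle,\qquad S_j(b)=\sum_{i\in\text{group }j}b_i .
\]

To \emph{flip} block $i$ of a Gaussian measurement means to exchange the first two slices in each of its modes. For a product measurement, it means to exchange the two factors in each of its $k/2$ consecutive pairs. A flip negates the argument $b_i$ of $L(\cdot)$. It does not touch the shared nodes and preserves the law of the operator.

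\subsection{Concentration on a subcube}

In the next two statements, probabilities refer to one measurement, including its shared nodes.

\begin{lemma}\label{lem:scores}
Along with $L$, one can efficiently generate numbers $\rho_{i,\pm}$, $i\in[M]$, with the following properties.
\begin{itemize}
\item[(a)] The differences $\Delta_i=\rho_{i,+}-\rho_{i,-}$ are independent and symmetric, and $\Pb(|\Delta_i|\le h)=O(h\sqrt{R/k})$ for $h\ge1$.
\item[(b)] With probability at least $1-2^{-M}$, all $b$ satisfy
\[
 \Big|\log_2|L(b)|-\sum_i\rho_{i,b_i}\Big|\le5M^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We define the \emph{center} $b^*$ by $b^*_i=\operatorname{sign}\Delta_i$, with ties broken at random, and set
\[
 I=\{i:|\Delta_i|\le16M^2\},\qquad Q=\{b:\ b_i=b_i^*\text{ for }i\notin I\}.
\]

\begin{corollary}\label{cor:loc}
With probability $1-O(2^{-2\lambda})$, the measurement is \emph{localized}, that is,
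\[
 |I|\le t,\qquad L(b^*)\ne0,\qquad |L(b)|\le2^{-6M}|L(b^*)|\quad\text{for }b\notin Q .
\]
With probability $1-O(1/\lambda)$, it is \emph{clean}, that is, localized with $I=\emptyset$ and $|S_j(b^*)|\ge2T$ for all $j$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:scores}(a) and \eqref{klarge}, the events $i\in I$ are independent and have probability at most $1/(\lambda M)$. Hence $\Pb(|I|\ge t)\le\lambda^{-t}\le2^{-2\lambda}$ and $\Pb(I\ne\emptyset)\le1/\lambda$.

For $b\notin Q$, the sum $\sum_i\rho_{i,b_i}$ is smaller than that of $b^*$ by at least $16M^2$. Part (b) thus gives $|L(b)|\le2^{-6M^2}|L(b^*)|$.

Finally, $b^*$ is uniform. So some $|S_j(b^*)|$ is below $2T$ with probability $O(mT/\sqrt\kappa)=O(1/\lambda)$.
\end{proof}

\section{Reference solutions of rank three}\label{sec:three}

A measurement of $\sum_bF(b)\Phi_b$ essentially reveals $F$ on the random subcube $Q$. This subcube contains several points with a probability that is only polynomially small, and values at neighboring points would expose an LWE secret. We therefore let the secret act only through the signs of the $S_j$. We also add a known term that dominates wherever one of these signs is about to change. Both are expressed through the three product functions $2^{S_j}$, $2^{-S_j}$ and $1$, which keeps the ranks bounded.

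\subsection{Construction and ranks}

Let $w_1,\dots,w_M$ be independent and uniform on $[1,2]$, and let $w(b)=\prod_{i:\,b_i=1}w_i$. For $\theta\in\R^m$ and $a\in\{0,1\}^m$, abbreviating $S_j=S_j(b)$, define
\begin{align*}
 W(b)&=\prod_{j}\big(2^{S_j}+2^{-S_j}+2^T\big),\qquad V_a(b)=\prod_j2^{(2a_j-1)S_j},\\
 Z(b)&=\operatorname{Re}\Big(e^{2\pi\ii\theta_0}\prod_j\big(e^{2\pi\ii\theta_j}2^{S_j}+2^{-S_j}\big)\Big)
 =\sum_{a\in\{0,1\}^m}\cs(\theta_0+\langle\theta,a\rangle)V_a(b).
\end{align*}
With $[F]:=\sum_bw(b)F(b)\Phi_b$, the reference solution is
\[
 X=2^U[W+Z].
\]

\begin{lemma}\label{lem:ranks}
The ranks of $X$ are at most $3$ for $\K_{\rm bbHT}$ and at most $14$ for $\K_{\rm TT}$. Networks for $[W]$ and $[V_a]$ can be written down in polynomial time.
\end{lemma}
\begin{proof}
We exhibit spanning sets for the column spaces. The factor $w(b)$ is a product over the blocks and does not affect their number. A dyadic interval $J$ is of one of three kinds.
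\begin{itemize}
\item It lies within a block. Then the parts of $\phi_+$ and $\phi_-$ in $J$ suffice.
\item It is a union of blocks within one group. Let $S'$ be the sum of their $b_i$. Then $W+Z$ depends on these $b_i$ through a linear combination of $2^{S'}$, $2^{-S'}$ and $1$.
\item It is a union of groups. Then the corresponding partial product of $W$ suffices, together with the real and imaginary parts of the partial product in $Z$.
\end{itemize}
A set $J=[\mu]$ splits at most one group and one block. The preceding groups supply one function for $W$ and two for $Z$. These are multiplied by three and two functions, respectively, of the preceding blocks in the split group. The split block has two states, which gives $2(1\cdot3+2\cdot2)=14$. The same spanning sets provide explicit networks for $[W]$ and $[V_a]$.
\end{proof}

\begin{remark}
After relabeling the modes, every hierarchical family consists of intervals. An interval splits at most two groups and two blocks, so its rank is at most $4(3^2+2\cdot2^2)=68$. For product operators, the proof below therefore gives a hard pair of rank $68$ for every hierarchical family.
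\end{remark}

\subsection{Approximation of one measurement}

The weights $w_i$ only serve to rule out cancellation.

\begin{lemma}\label{lem:ball}
Let $f\ne0$ be affine in each of $h$ of the variables $w_i$ and independent of the others. Let $H$ be the largest modulus of its coefficients. Then $\Pb(|f|<\delta^hH)\le8h\delta$ for $0<\delta\le1/2$.
\end{lemma}
\begin{proof}
The case $h=0$ is trivial. Otherwise, write $f=f_0+w_if_1$. By induction, applied to the summand that contains the largest coefficient, $H':=\max(|f_0|,|f_1|)\ge\delta^{h-1}H$ except with probability $8(h-1)\delta$. If $|f_1|\le|f_0|/4$, then $|f|\ge H'/2$. If not, then $H'\le4|f_1|$, and $|f|<\delta H'$ confines $w_i$ to an interval of length $8\delta$.
\end{proof}

\begin{proposition}\label{prop:one}
Fix a localized measurement $L$ and $a\in\{0,1\}^m$ with $(2a_j-1)S_j(b^*)\ge0$ for all $j$. Let $Y=\langle L,[W]\rangle$ and $Y'=\langle L,[V_a]\rangle$. With probability $1-O(2^{-2\lambda})$ over $w$, we have for all $\theta$ and $\theta_0$
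\begin{equation}\label{approx}
 \langle L,[W+Z]\rangle=Y+Y'\cs(\theta_0+\langle\theta,a\rangle)+\xi,\qquad|\xi|\le2^{-7\lambda}|Y| .
\end{equation}
If $L$ is clean, then $Y'\ne0$ and $|Y|\le3|Y'|$ for every $w$.
\end{proposition}
\begin{proof}
Since $T\le\kappa$, we have $1\le w(b)W(b)\le2^{4M}$. Localization thus gives
\begin{equation}\label{tail}
 \sum_{b\notin Q}|L(b)|w(b)W(b)\le2^{-M}|L(b^*)| .
\end{equation}

Condition on the $w_i$ with $i\notin I$. Then $Y_Q=\sum_{b\in Q}L(b)w(b)W(b)$ is affine in each of the at most $t$ remaining weights, and distinct $b$ contribute distinct monomials. The largest modulus $H$ of its coefficients is at least $|L(b^*)|$, and
\begin{equation}\label{head}
 \sum_{b\in Q}|L(b)|w(b)W(b)\le4^tH .
\end{equation}
Lemma~\ref{lem:ball} with $\delta=2^{-4\lambda}$ gives $|Y_Q|\ge2^{-8\lambda^2}H$, except with probability $16\lambda2^{-4\lambda}$. As $M\ge T=9\lambda^2$, it follows from \eqref{tail} that
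\begin{equation}\label{Ylow}
 |Y|\ge2^{-8\lambda^2-1}H .
\end{equation}

Let $\widetilde Z=Z-\cs(\theta_0+\langle\theta,a\rangle)V_a$, so that $\xi=\sum_bL(b)w(b)\widetilde Z(b)$. Everywhere, $|\widetilde Z|\le\sum_{a'\ne a}V_{a'}\le W$. Each $a'\ne a$ differs from $a$ in some position $j$, so we also have
\[
 |\widetilde Z|\le\sum_j2^{-(2a_j-1)S_j}\prod_{j'\ne j}\big(2^{S_{j'}}+2^{-S_{j'}}\big)\le W\sum_j2^{-(2a_j-1)S_j-T}.
\]
On $Q$, it holds that $(2a_j-1)S_j\ge-2t$, whence $|\widetilde Z|\le m2^{2t-T}W$. With \eqref{tail}, \eqref{head} and $m\le2^\lambda$, we obtain
\[
 |\xi|\le(m2^{4t-T}+2^{-M})H\le2^{9\lambda+1-9\lambda^2}H .
\]
Together with \eqref{Ylow}, this proves \eqref{approx} for $\lambda\ge17$.

If $L$ is clean, then $Q=\{b^*\}$ and $V_a(b^*)=\prod_j2^{|S_j(b^*)|}$. Moreover,
\[
 W(b^*)\le(1+2^{1-T})^mV_a(b^*)\le2V_a(b^*).
\]
Let $H_0=|L(b^*)|w(b^*)V_a(b^*)\ge|L(b^*)|$. Since $V_a\le W$, estimate \eqref{tail} yields $|Y|\le(2+2^{-M})H_0$ and $|Y'|\ge(1-2^{-M})H_0$.
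\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $(\mathbf a_\zeta,\tau_\zeta)$, $\zeta\in[\ell]$, be the input samples. Let $a_\zeta\in\{0,1\}^m$ list the $9N\lambda$ binary digits of $\mathbf a_\zeta$, padded with uniform bits. Given a secret $s$, let the entry of $\theta$ for the digit of value $2^j$ in coordinate $i$ be $2^js_i/q$, and let the remaining entries be zero. Then $a_\zeta$ is uniform, and
\[
 \langle\theta,a_\zeta\rangle=\langle\mathbf a_\zeta,s\rangle/q .
\]
The reduction, which does not know $\theta$, proceeds as follows.
\begin{enumerate}
\item Draw an operator $\Lc^0$ with the prescribed law, along with the center $b^*_\zeta$ of each measurement. Let $a^0_{\zeta j}=1$ if $S_j(b^*_\zeta)>0$, and $a^0_{\zeta j}=0$ otherwise.
\item Whenever $a^0_{\zeta j}\ne a_{\zeta j}$, flip all blocks of group $j$ in measurement $\zeta$, and negate the corresponding entries of its center and subcube. Call the resulting operator $\Lc$.
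\item Draw $w$, $\theta_0$ and $U$. Compute $Y_\zeta=\langle L_\zeta,[W]\rangle$ and $Y'_\zeta=\langle L_\zeta,[V_{a_\zeta}]\rangle$.
\item Output $\Lc$ and $y_\zeta=\fl\big(2^U(Y_\zeta+Y'_\zeta\cs(\theta_0+\tau_\zeta))\big)$.
\end{enumerate}
By Lemma~\ref{lem:ranks}, this takes time $\mathrm{poly}(\ell,d)$.

The flip patterns $a_\zeta\oplus a^0_\zeta$ are uniform and independent of $\Lc^0$. Hence $\Lc$ has the prescribed law. It is also independent of $(s,w,\theta_0,U)$, and thus of $X=2^U[W+Z]$. Flipping whole groups preserves being localized and being clean. After step 2, we have $(2a_{\zeta j}-1)S_j(b^*_\zeta)\ge0$ for all $\zeta$ and $j$.

Let $\mathsf P_1$ be the law of $(\Lc,\fl(\Lc(X)))$. It satisfies (i) by Lemma~\ref{lem:ranks}. Suppose that the input consists of LWE samples, so that $\tau_\zeta=\langle\theta,a_\zeta\rangle+e_\zeta$ modulo $1$. For each $\zeta$, except with probability $O(2^{-2\lambda})$, the measurement is localized, \eqref{approx} holds, and $|e_\zeta|\le2^{-7\lambda}$. These events do not involve $\theta_0$ or $U$. Lemma~\ref{lem:round} therefore shows that $y_\zeta=\fl(\langle L_\zeta,X\rangle)$, except with probability $O(2^{-2\lambda})$. By a union bound, the output is within total variation distance $O(2^{-\lambda})$ of $\mathsf P_1$.

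Let $\mathsf P_0$ be the law of the output on uniform input. This gives (iii), even without the factor $2d+1$. By Corollary~\ref{cor:loc} and Markov's inequality, at least half of the measurements are clean with probability $1-O(1/\lambda)$. Condition on everything but the $\tau_\zeta$, which are independent and uniform. Property (ii) then follows from the last part of Proposition~\ref{prop:one} and Lemma~\ref{lem:null}, applied to $2^UY_\zeta$ and $2^UY'_\zeta$.
\end{proof}

\section{Conclusions and outlook}

Under the LWE hypothesis, neither a random low rank operator nor a polynomial excess of measurements makes sum-of-ranks minimization tractable. Data from a tensor of rank two or three can be indistinguishable from data that admit no compression. This applies to every polynomial time method, including AIRLS-$0\K$ with any rank adaption, any decline of its regularization parameter and any polynomial number of sweeps. Raising the operator rank from one to two, or to $d^{1-\varepsilon}$, does not remove the obstruction. A general guarantee in this range must therefore restrict the reference solution by more than its ranks. For rank one Gaussian operators, even equal singular values at every matricization are not enough.

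The results have three limits. First, they concern floating point data, with up to a small power of $d/R$ digits under (H2). We prove nothing about exact real data, where lattice reduction can help in related problems \cite{SZB}. Second, the reference solutions are designed, and those of Theorem~\ref{thm:three} have entries of very different magnitudes. The theorems do not address Gaussian reference solutions as used in the experiments of \cite{Kr}. Third, we do not treat operators of rank $R\ge d$. There, the fluctuations that cause localization are absent, in line with the variance bounds of \cite{BKO}.

\appendix
\section{Remaining proof of Lemma~\ref{lem:scores}}\label{app}

We use the Kolmogorov--Rogozin inequality \cite{Ro}. If independent copies of a random variable $\xi$ are summed to $\xi_1+\dots+\xi_k$ and $\sup_x\Pb(|\xi-x|\le h_0)\le1-c_0$, then
\begin{equation}\label{KR}
 \sup_x\Pb(|\xi_1+\dots+\xi_k-x|\le h)\le\frac{Ch}{h_0\sqrt{c_0k}},\qquad h\ge h_0 .
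\end{equation}
The bound persists if an independent variable is added.

Let $\chi_R$ be the length of a standard normal vector in $\R^R$. The density of $\ln\chi_R$ has maximum $2(R/2)^{R/2}e^{-R/2}/\Gamma(R/2)\le\sqrt{R/\pi}$. So for $\xi=\log_2\chi_R$, we may take $h_0=1/(4\sqrt R)$ and $c_0=1/2$.

In each case below, $\rho_{i,+}$ and $\rho_{i,-}$ depend only on nodes that belong to block $i$, and a flip exchanges them. This gives independence and symmetry. Put $x_0=2^{-4M}$, and recall that $R\le2^\lambda\le2^M$.

\emph{Product operators.} Let $\rho_{i,\pm}$ be the binary logarithm of the modulus of the inner product of $\phi_\pm$ with the factors in block $i$. Then (b) holds without any error. Further, $\Delta_i$ is a sum of $k/2$ independent copies of a nonconstant variable that depends only on the law of $g$. So (a) follows from \eqref{KR}.

\emph{Gaussian operators for $\K_{\rm bbHT}$.} Block $i$ is the set of leaves of one branch. Contracting this branch with $\phi_\pm$ gives a vector $h_{i,\pm}\in\R^R$, which is almost surely nonzero. Let $\rho_{i,\pm}=\log_2\|h_{i,\pm}\|$. The vector $h_{i,+}$ is linear in the first slice of each of its $k$ leaves. The lengths of these slices are independent $\chi_R$ variables, independent of their directions and of all other entries. So (a) follows from \eqref{KR}.

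For (b), fix $b$ and contract the $M-2$ nodes above the blocks one after another. Each maps its incoming vectors to a Gaussian vector, or in the last step to a scalar. The length of the result is the product of the incoming lengths times a $\chi_R$ or $\chi_1$ variable. Each such variable lies in $[x_0,1/x_0]$ except with probability $O(x_0)$. If all do, the error in (b) is at most $4M^2$. The total failure probability over all nodes and all $b$ is $O(2^MMx_0)\le2^{-M}$.

\emph{Gaussian operators for $\K_{\rm TT}$.} Generate the slices of the first and the last node as first rows and first columns, respectively, of Gaussian $R\times R$ matrices. Then
\[
 L(b)=e_1^TP_{1,b_1}\cdots P_{M,b_M}e_1,
\]
where the $P_{i,\pm}$ are independent products of $k$ independent Gaussian matrices. Let $\rho_{i,\pm}=\log_2\|e_1^TP_{i,\pm}\|$. This is a sum of $k$ independent copies of $\log_2\chi_R$, so (a) follows from \eqref{KR}.

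For (b), let $P$ be one of these products and $z$ a unit vector independent of it. The law of $P$ is invariant under orthogonal maps from either side. Its top left singular vector may thus be taken uniform on the sphere, and
\[
 x_0\|P\|_2\le\|z^TP\|\le\|P\|_2
\]
except with probability $O(\sqrt R\,x_0)$. The same holds for $e_1$ in place of $z$, and then $\|z^TP\|/\|e_1^TP\|\in[x_0,1/x_0]$. Fix $b$ and apply this to the $M$ factors from left to right, with $z$ the direction of the preceding row vector. The final row vector has uniform direction, so its first entry has modulus at least $x_0$ times its length, except with probability $O(\sqrt R\,x_0)$. The error in (b) is then at most $4M(M+1)\le5M^2$. The total failure probability over all $b$ is $O(2^MM\sqrt R\,x_0)\le2^{-M}$. \qed

\begin{thebibliography}{99}
\bibitem{BGK} J.~Ballani, L.~Grasedyck, and M.~Kluge, \emph{Black box approximation of tensors in hierarchical Tucker format}, Linear Algebra Appl., 438 (2013).
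\bibitem{BPR} A.~Banerjee, C.~Peikert, and A.~Rosen, \emph{Pseudorandom functions and lattices}, EUROCRYPT, 2012.
\bibitem{BM} B.~Barak and A.~Moitra, \emph{Noisy tensor completion via the sum-of-squares hierarchy}, COLT, 2016.
\bibitem{BBBKV} A.~Beimel, F.~Bergadano, N.~Bshouty, E.~Kushilevitz, and S.~Varricchio, \emph{Learning functions represented as multiplicity automata}, J.~ACM, 47 (2000).
\bibitem{BGMV} P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, and N.~Vannieuwenhoven, \emph{Algebraic compressed sensing}, Appl. Comput. Harmon. Anal., 65 (2023).
\bibitem{BRST} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang, \emph{Continuous LWE}, STOC, 2021.
\bibitem{BKO} Z.~Bujanovi\'c, D.~Kressner, and H.~Oli\'c, \emph{Stochastic trace estimation with tensor train random vectors}, arXiv:2606.15679.
\bibitem{CLX} J.-F.~Cai, J.~Li, and D.~Xia, \emph{Provable tensor-train format tensor completion by Riemannian optimization}, J.~Mach. Learn. Res., 23 (2022).
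\bibitem{CDF} P.~Cazeaux, M.-S.~Dupuy, and R.~Figueroa Justiniano, \emph{Linear-scaling tensor train sketching}, arXiv:2603.11009.
\bibitem{CGKM} S.~Chen, A.~Gollakota, A.~Klivans, and R.~Meka, \emph{Hardness of noise-free learning for two-hidden-layer neural networks}, NeurIPS, 2022.
\bibitem{DV} A.~Daniely and G.~Vardi, \emph{From local pseudorandom generators to hardness of learning}, COLT, 2021.
\bibitem{GJ} P.~Goldberg and M.~Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning, 18 (1995).
\bibitem{GKPV} S.~Goldwasser, Y.~Kalai, C.~Peikert, and V.~Vaikuntanathan, \emph{Robustness of the learning with errors assumption}, ICS, 2010.
\bibitem{GL} A.~Gomez-Leos and O.~L\'opez, \emph{Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss--Jordan}, arXiv:2408.05431.
\bibitem{Gr} L.~Grasedyck, \emph{Hierarchical singular value decomposition of tensors}, SIAM J.~Matrix Anal. Appl., 31 (2010).
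\bibitem{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, \emph{Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures}, FOCS, 2022.
\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby, \emph{A pseudorandom generator from any one-way function}, SIAM J.~Comput., 28 (1999).
\bibitem{HL} C.~Hillar and L.-H.~Lim, \emph{Most tensor problems are NP-hard}, J.~ACM, 60 (2013).
\bibitem{KV} M.~Kearns and L.~Valiant, \emph{Cryptographic limitations on learning Boolean formulae and finite automata}, J.~ACM, 41 (1994).
\bibitem{KR} B.~Khavari and G.~Rabusseau, \emph{Lower and upper bounds on the pseudo-dimension of tensor network models}, NeurIPS, 2021.
\bibitem{Kr} S.~Kr\"amer, \emph{Asymptotic log-det sum-of-ranks minimization via tensor (alternating) iteratively reweighted least squares}, arXiv preprint, June 2021.
\bibitem{LZ} Y.~Luo and A.~R.~Zhang, \emph{Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay}, Ann. Statist., 52 (2024).
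\bibitem{OT} I.~Oseledets and E.~Tyrtyshnikov, \emph{TT-cross approximation for multidimensional arrays}, Linear Algebra Appl., 432 (2010).
\bibitem{PRS} C.~Peikert, O.~Regev, and N.~Stephens-Davidowitz, \emph{Pseudorandomness of ring-LWE for any ring and modulus}, STOC, 2017.
\bibitem{RSS} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac, \emph{Low rank tensor recovery via iterative hard thresholding}, Linear Algebra Appl., 523 (2017).
\bibitem{Re} O.~Regev, \emph{On lattices, learning with errors, random linear codes, and cryptography}, J.~ACM, 56 (2009).
\bibitem{Ro} B.~A.~Rogozin, \emph{An estimate for concentration functions}, Theory Probab. Appl., 6 (1961).
\bibitem{Sh} J.~Shao, \emph{Compressed sensing with quantized tensor trains (QTTs)}, arXiv:2609.36506.
\bibitem{SZB} M.~J.~Song, I.~Zadik, and J.~Bruna, \emph{On the cryptographic hardness of learning single periodic neurons}, NeurIPS, 2021.
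\bibitem{Wa} H.~E.~Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968).
\end{thebibliography}

\end{document}
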